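\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\setlist[enumerate]{label=(\roman*)}

\title{Weight Decay Fails to Regularize\\ Infinite-Depth ReLU Implicit Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual way to guarantee that an implicit network has a unique equilibrium is to keep its weights small. One might therefore expect weight decay both to stabilize and to regularize it. We ask how small the weights of a ReLU implicit network can be, given the function it computes, and find that the answer \emph{saturates}. If $\gamma$ is the scalar in front of the shared weight matrix, the infimum of the squared parameter norm never exceeds $2/\gamma^2$. It equals $2/\gamma^2$ once the function reaches both $\gamma^{-2}$ and $-\gamma^{-2}$ on the unit sphere, and it equals $1/\gamma^2$ for nonnegative functions with Lipschitz constant at least $\gamma^{-2}$. Beyond these sharp thresholds, and at widths linear in the sample size, the loss with small weight decay has no minimizer. Every minimizing sequence fits the labels exactly in the limit and approaches an ill-posed network. For noisy nonnegative labels and any fixed $\gamma$, no choice of the decay coefficient makes penalized least squares consistent. We also show that arbitrarily small weight decay can destroy the contraction margin that unregularized gradient flow preserves.
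\end{abstract}

\section{Introduction}
An implicit network defines its features as the fixed point of one weight-tied layer \cite{bai2019,elghaoui}. The fixed point may fail to exist or to be unique, so any theory of training has to control the shared weight matrix $A$. Gao and Gao \cite{gao} multiply $A$ by a fixed scalar $\gamma$. They prove that, from suitable initializations, gradient flow and gradient descent keep $\gamma\norm{A}$ bounded away from $1$ and fit $N$ samples with width linear in $N$. Their linear-width initialization has large weights, and the trained network stays close to it.

This suggests asking what the \emph{smallest} interpolating network looks like, since that is the network weight decay favors. For two-layer networks the least squared norm is proportional to a norm on functions, which explains why weight decay regularizes them \cite{neyshabur,bach,savarese}. For implicit networks one would expect a second benefit, because a penalty on $A$ should help to keep $\gamma\norm{A}$ small. Yet Bai, Koltun and Kolter \cite{bai2021} report that weight decay often makes equilibrium models less stable.

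\textbf{Main contribution.} We show that the least squared norm in the model of \cite{gao} is bounded over all functions, and we compute it exactly beyond sharp thresholds (Theorem~\ref{thm:cost}). For the nonnegative matrices $A$ used for initialization in \cite{gao}, we compute it at every scale and obtain the minimax concave penalty of sparse regression. We then derive three consequences. The regularized objective reaches its infimum only in the limit of ill-posed networks (Theorem~\ref{thm:decay}). Weight decay pushes gradient flow toward $\gamma\norm{A}=1$ (Theorems~\ref{thm:basin} and~\ref{thm:flow}). Under label noise, the estimator jumps from exact interpolation to a nonvanishing bias as the decay coefficient grows, with no consistent regime in between (Theorem~\ref{thm:noise}). To our knowledge, this is the first computation of the representation cost of a nonlinear equilibrium model.

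\section{Preliminaries of Implicit Deep Learning}
\textbf{Notation}: We write $\norm{\cdot}$ for Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\sigma(u)=\max\{u,0\}$. Inequalities between vectors or matrices are entrywise. Inputs and features are row vectors, and $w_j$ is the $j$-th column of $W$.

Fix $\gamma>0$. The network of width $m$ has parameters $\theta=(W,A,b)\in\reals^{d\times m}\times\reals^{m\times m}\times\reals^m$ and computes
\begin{align}
z(x)=\sigma\big(\gamma z(x)A+\sigma(xW)\big),\qquad f_\theta(x)=z(x)b.\label{eq:model}
\end{align}
As in \cite{gao}, we work on the set $\Theta_m:=\{\theta:\gamma\norm{A}<1\}$, where the layer is a contraction and $z(x)$ is unique. Subtracting the equations for two inputs gives
\begin{align}
(1-\gamma\norm{A})\Lip(f_\theta)\le\norm{W}\norm{b}.\label{eq:lip}
\end{align}
When $A\ge0$ the outer ReLU has no effect, and \cite[Lemma~5.1]{gao} gives
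\begin{align}
z(x)=\sigma(xW)(I-\gamma A)^{-1}.\label{eq:linear}
\end{align}

Let $\norm{\theta}^2:=\norm{W}_F^2+\norm{A}_F^2+\norm{b}^2$. The normalized cost of a parameter and the \emph{representation cost} of a function are
\[
r(\theta):=\gamma^2\norm{\theta}^2,\qquad R(f):=\inf\{r(\theta):m\ge1,\ \theta\in\Theta_m,\ f_\theta=f\}.
\]
We write $R_+(f)$ for the same infimum restricted to $A\ge0$.

The training inputs $x_1,\dots,x_N$ are unit vectors, no two of them parallel. They form the rows of $X$, and their equilibria form the rows of $Z$. With predictions $\hat y=Zb$ and labels $y\in\reals^N$, the loss and the objective with weight decay $\lambda$ are
\[
L(\theta):=\tfrac12\norm{\hat y-y}^2,\qquad J(\theta):=L(\theta)+\tfrac{\lambda}{2}\norm{\theta}^2.
\]
The functions $w\mapsto\sigma(x_iw)$ have their kinks on distinct hyperplanes, so they are linearly independent, as in \cite{du}. Hence $\sigma(XW)$ is invertible for some $W\in\reals^{d\times N}$, and two-layer networks on these $N$ neurons fit every label vector.

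\section{Upper and Lower Bounds on the Norm}
A neuron whose self-loop $\gamma A_{jj}$ equals $1-\xi$ amplifies its input by $1/\xi$, and this loop adds less than $1$ to $r(\theta)$. We can therefore run a computation with tiny weights and amplify its result at the end. The scales can be chosen so that the layer remains a contraction, as shown in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:upper}
Let $g$ be computed by a bias-free feed-forward ReLU network of any depth with $n$ hidden neurons, and let $\varepsilon>0$. There is $\theta\in\Theta_{n+2}$ with $f_\theta=g$ and $r(\theta)\le2+\varepsilon$. There is also $\theta\in\Theta_{n+1}$ with $f_\theta=\sigma(g)$ and $r(\theta)\le1+\varepsilon$.
\end{lemma}

A linear network could amplify both signs with one loop, and a wide ReLU network might hope to do likewise by sharing neurons between the signs. The next lemma rules this out at every width, and describes all nearly optimal networks. Its proof, in Appendix~\ref{app:lower}, uses only Eq.~\eqref{eq:model}. It therefore holds for any choice of equilibria even when $\gamma\norm{A}\ge1$.

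\begin{lemma}\label{lem:lower}
Let $\kappa\ge1$, and suppose that one of the following holds:
\begin{enumerate}
\item $k=1$, and $\gamma^2|f_\theta(x)-f_\theta(x')|\ge\kappa\norm{x-x'}$ for some $x\ne x'$;
\item $k=2$, and $\gamma^2f_\theta(x)\ge\kappa$, $\gamma^2f_\theta(x')\le-\kappa$ for some unit vectors $x,x'$.
\end{enumerate}
Then there is an orthogonal projection $P$ of rank $k$ such that
\begin{align}
r(\theta)\ge k+\norm{\gamma A-P}_F^2+\Big(1-\frac1\kappa\Big)\gamma^2\big(\norm{W}_F^2+\norm{b}^2\big).\label{eq:lower}
\end{align}
\end{lemma}

\section{Main results}
We first determine the representation cost, then the infimum of $J$, and finally the effect of weight decay on gradient flow.

\subsection{Function space analysis: saturation of the norm}
For $s\ge0$, define
\begin{align}
\psi(s):=\inf_{0\le a<1}\{2s(1-a)+a^2\}=\begin{cases}2s-s^2,&s\le1,\\ 1,&s\ge1.\end{cases}\label{eq:psi}
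\end{align}
Up to scaling, this is the minimax concave penalty of Zhang \cite{zhang}. For a two-layer representation $f(x)=\sum_jc_j\sigma(xw_j)$, let $\pi_\pm:=\sum_j\sigma(\pm c_j)\norm{w_j}$ be the path norms of its positive and negative terms. The following theorem is proved in Appendix~\ref{app:cost}.

\begin{theorem}\label{thm:cost}
Let $f$ be computed by a bias-free feed-forward ReLU network.
\begin{enumerate}
\item We have $\psi(\gamma^2\Lip(f))\le R(f)\le2$. If $\gamma^2f$ takes a value $\ge1$ and a value $\le-1$ on the unit sphere, then $R(f)=2$.
\item If $f\ge0$, then $R(f)\le1$, with equality when $\gamma^2\Lip(f)\ge1$.
\item If $f$ is a two-layer network, then $R_+(f)=\inf\{\psi(\gamma^2\pi_+)+\psi(\gamma^2\pi_-)\}$, where the infimum runs over its two-layer representations.
\end{enumerate}
\end{theorem}

The theorem covers every $f_\theta$. Indeed, $f_\theta$ is continuous with finitely many linear pieces, so it is a max--min of linear functions \cite{ovchinnikov}. The thresholds cannot be lowered. For a unit vector $w$ and $s_1,s_2\ge0$, part (iii) shows that $s_1\sigma(xw)-s_2\sigma(-xw)$ costs at most $\psi(\gamma^2s_1)+\psi(\gamma^2s_2)$.

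The capacity of a norm ball thus jumps at radius $1/\gamma$. By Lemma~\ref{lem:lower}, a network of any width with $\norm{\theta}\le1/\gamma$ is $\gamma^{-2}$-Lipschitz. Every larger ball contains well-posed networks of width $N+1$ that fit arbitrary nonnegative labels on $N$ points, for all $N$. Every ball of radius greater than $\sqrt2/\gamma$ fits arbitrary real labels. The construction in part (iii) does this with width $N$.

\subsection{Variational analysis: weight decay has no minimizer}
For $u\in\reals^N$ put $\Lambda(u):=\max_{0\le i<j\le N}|u_i-u_j|/\norm{x_i-x_j}$, with the convention $x_0=0$ and $u_0=0$. The labels that do not exceed the two thresholds form the closed sets
\[
U_1:=\{u:\gamma^2\Lambda(u)\le1\},\qquad
U_2:=\{u:\gamma^2\max_iu_i\le1\ \text{ or }\ \gamma^2\min_iu_i\ge-1\}.
\]

\begin{theorem}\label{thm:decay}
Let $m\ge N+2$. Suppose that $k=2$, or that $k=1$ and $y\ge0$. If $0<\lambda<\gamma^2\dist(y,U_k)^2/k$, then:
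\begin{enumerate}
\item $\inf_{\Theta_m}J=k\lambda/(2\gamma^2)$, and the infimum is not attained;
\item along every minimizing sequence, $\hat y\to y$, $W\to0$ and $b\to0$, and the distance from $\gamma A$ to the orthogonal projections of rank $k$ tends to zero.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:decay}. Over this whole interval of coefficients, weight decay does not shrink the limiting predictions at all. It replaces the outer weights by feedback, and $\gamma\norm{A}\to1$. This slows the forward pass. After $\ell$ iterations from $z=0$, the output on a unit input is at most $\ell\norm{W}\norm{b}$ in absolute value, so the number of iterations needed to reproduce the labels tends to infinity.

Separate positive decay coefficients for $W$, $A$ and $b$ do not remove the saturation. Rescaling the parameters turns them into one coefficient and a different value of $\gamma$.

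\subsection{Continuous time analysis: gradient flow loses its contraction margin}
Since $J$ is nonsmooth, a \emph{gradient flow} means a maximal, locally absolutely continuous curve $\theta:[0,T)\to\Theta_m$ with $\dot\theta\in-\partial J(\theta)$ almost everywhere. Here $\partial$ is the Clarke subdifferential and $T\le\infty$. The first result shows that the boundary of $\Theta_m$ attracts a nonempty open set of initializations.

\begin{theorem}\label{thm:basin}
Suppose that $\lambda>0$ and that $J$ has no minimizer in $\Theta_m$, as in Theorem~\ref{thm:decay}. There is $\delta>0$ such that every gradient flow entering $\{J<\inf J+\delta\}$ satisfies $\gamma\norm{A(t)}\to1$ as $t\to T$.
\end{theorem}

We next start far from the boundary, in the regime of \cite[Theorem~4.2]{gao}. We also consider the flow constrained to $A\ge0$. A \emph{nonnegative flow} is a maximal solution in $\Theta_m\cap\{A\ge0\}$ of $\dot\theta\in-\partial J(\theta)-\mathcal N(\theta)$, where $J$ is differentiated through Eq.~\eqref{eq:linear} and $\mathcal N$ is the normal cone of $\{A\ge0\}$.

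\begin{theorem}\label{thm:flow}
Let $y\ne0$. Fix $A(0)\ge0$ with $\gamma\norm{A(0)}<1$, and fix $W_0$ such that $\sigma(XW_0)$ has rank $N$. Set $W(0)=\beta W_0$ and $b(0)=0$. For every sufficiently large $\beta$ there is $\lambda_0>0$ for which the following hold.
\begin{enumerate}
\item If $\lambda=0$, both kinds of flow satisfy $L\to0$ and stay within $\mathcal O(1/\beta)$ of $\theta(0)$.
\item If $0<\lambda<\lambda_0$, every gradient flow satisfies
\[
\liminf_{t\to T}\gamma\norm{A(t)}\ge1-\frac{N}{2\gamma^2\Lambda(y)}.
\]
\item If $0<\lambda<\lambda_0$ and $\gamma^2\Lambda(y)>2$, every nonnegative flow satisfies $\gamma\norm{A(t)}\to1$ as $t\to T$.
\end{enumerate}
\end{theorem}

Part (i) is the behavior established in \cite{gao} and is included for comparison. The bound in part (ii) depends on neither $m$ nor $\beta$, so a wider network or a larger initialization does not avoid it. Both theorems are proved in Appendix~\ref{app:flow}.

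\section{Satisfiability of the assumptions: noisy labels}
When $\gamma$ is small, leaving $U_2$ requires large labels. Leaving $U_1$ requires only label noise and enough samples, and in that setting we can treat all values of $\lambda$ at once.

Let $(x_i,y_i)$ be independent samples from a distribution whose input is a unit vector with an atomless law, and whose label is bounded and nonnegative. Labels in $\{0,1\}$ are an example. Let $f_*(x):=\E[y_1\mid x_1=x]$, and assume $v:=\E(y_1-f_*(x_1))^2>0$. We write $\norm{\cdot}_{L^2}$ for the norm under the input law.

\begin{theorem}\label{thm:noise}
Fix any $\gamma>0$. Almost surely, for all sufficiently large $N$ and all $m\ge N+2$, there is $\lambda_*\ge N\gamma^2v/2$ with the following properties.
\begin{enumerate}
\item If $0<\lambda<\lambda_*$, the conclusions of Theorem~\ref{thm:decay} hold with $k=1$. Moreover, $\norm{f_\theta-f_*}_{L^2}\to\infty$ along some minimizing sequence.
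\item If $\lambda\ge\lambda_*$, then $J$ has minimizers in $\Theta_m$, and each of them satisfies
\[
\frac1N\norm{\hat y-y}^2\ge\frac v2,\qquad
\norm{f_\theta-f_*}_{L^2}\ge\min\Big\{\frac{\norm{f_*}_{L^2}}{2},\frac{\gamma^2v}{8}\Big\}>0.
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:noise} contains the proof. However $\lambda$ is chosen, even as a function of the data, either no minimizer exists or every minimizer has an error that does not vanish with $N$. This holds even when $f_*$ is a single neuron. For two-layer networks, by contrast, the same penalty controls the path norm, which suffices to learn such targets \cite{neyshabur,bach}.

\section{Related works}
Convergence of unregularized training is known for linear implicit layers \cite{kawaguchi} and for over-parameterized ReLU ones \cite{gaoliu,gao,ling}. Wu et al.\ \cite{wu} describe the implicit bias of diagonal linear equilibrium models. The closest work on dynamics is that of Dandapanthula and Ramdas \cite{dandapanthula}. They show that unregularized gradient flow on linear equilibrium models stays well-conditioned, using the invariance under a joint rescaling of the input weights and $I-A$. Our proof of Theorem~\ref{thm:flow}(ii) uses a ReLU version of their invariance. The destabilizing effect of weight decay was observed in \cite{bai2021} on much richer architectures. We prove a mechanism for it in the model of \cite{gao} only.

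Representation costs have been studied extensively for explicit networks \cite{neyshabur,bach,savarese,hernandez}. At fixed depth the cost grows without bound with the scale of the function, and at fixed size the regularized loss has a minimizer by compactness. The closest analogue of Theorem~\ref{thm:cost} is due to Jacot \cite{jacot}, who shows that the cost \emph{per layer} tends to a notion of rank as the depth grows. In our setting the \emph{total} cost equals the rank of a projection, and it does so at a finite scale.

The embedding of feed-forward networks as triangular implicit models, and their rescaling, come from \cite{elghaoui}. Lemma~\ref{lem:upper} adds the amplifying neurons. Lemma~\ref{lem:lower} starts from the classical description of a ReLU fixed point as a linear complementarity problem \cite{cottle}. Generalization bounds for equilibrium models \cite{pabbaraju,fung} assume a monotonicity or contraction margin in addition to norm bounds. Theorem~\ref{thm:cost} shows that in the model \eqref{eq:model}, a bound on $\norm{\theta}$ alone controls capacity precisely when it is at most $1/\gamma$.

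\section{Conclusion}
The representation cost of a ReLU implicit network saturates. Past saturation, weight decay no longer distinguishes between interpolating functions, and it favors networks at the edge of well-posedness. By Lemma~\ref{lem:upper}, every penalty that is bounded on bounded sets of parameters has a bounded representation cost. Avoiding this requires a barrier at $\gamma\norm{A}=1$, an explicit margin, or a scalar $\gamma$ that shrinks with the problem, as in \cite[Section~5]{gao}.

Our dynamical results are less complete than the variational ones. They concern continuous time. For the unconstrained flow from the initialization of Theorem~\ref{thm:flow}, we bound the limiting margin but do not prove that it vanishes.

\appendix
\section{Appendix}
The network with parameters $\gamma\theta$ and scalar $1$ computes $\gamma^2f_\theta$. Replacing $(\theta,y,\lambda)$ by $(\gamma\theta,\gamma^2y,\gamma^2\lambda)$ multiplies $J$ by $\gamma^4$ and rescales time in the flows by a constant. We therefore take $\gamma=1$ throughout the appendix, so that $r(\theta)=\norm{\theta}^2$.

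Put $B:=I-A$ and $\phi:=\sigma(xW)$. Since $\sigma(u)=u+\sigma(-u)$, Eq.~\eqref{eq:model} is equivalent to the existence of a slack vector $s$ with
\begin{align}
zB=\phi+s,\qquad z\ge0,\qquad s\ge0,\qquad\inn{z}{s}=0.\label{eq:lcp}
\end{align}
Adding neurons with zero weights changes neither $f_\theta$ nor $r(\theta)$.

\subsection{Proof of Lemma~\ref{lem:upper}}\label{app:upper}
Write $g=h_Dc$, where $h_1=\sigma(xW_1)$ and $h_{\ell+1}=\sigma(h_\ell W_{\ell+1})$. For small $\delta>0$ put
\[
\tau:=\delta^{D+2},\qquad\xi:=\delta^{2D+3}.
\]
Arrange the first $n$ neurons in $D$ blocks, one for each layer. Give the first block the input weights $\delta W_1$, and give all other neurons zero input weights. Let $A_0\in\reals^{n\times n}$ have the block $\delta W_{\ell+1}$ in position $(\ell,\ell+1)$ and zeros elsewhere. Let $C\in\reals^{n\times2}$ equal $(c,-c)$ on the last block and zero elsewhere. Add two neurons, indexed by $+$ and $-$, and set
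\[
A=\begin{pmatrix}A_0&\tau C\\0&(1-\xi)I_2\end{pmatrix},\qquad b=(0,\dots,0,\delta,-\delta)^T.
\]
Eq.~\eqref{eq:model} is solved by $\delta^\ell h_\ell$ on block $\ell$, together with $z_\pm=\tau\delta^D\sigma(\pm g)/\xi$. Since $\tau\delta^{D+1}=\xi$, the output is $\sigma(g)-\sigma(-g)=g$.

For a row vector $(u,u')\in\reals^n\times\reals^2$, convexity of the squared norm and the identity $\tau^2/\xi=\delta$ give
\begin{align*}
\norm{(u,u')A}^2&=\norm{uA_0}^2+\norm{\xi(\tau uC/\xi)+(1-\xi)u'}^2\\
&\le\big(\norm{A_0}^2+\delta\norm{C}^2\big)\norm{u}^2+(1-\xi)\norm{u'}^2.
\end{align*}
Thus $\norm{A}<1$ for small $\delta$. As $\delta\to0$, the two self-loops tend to $1$ and all other parameters tend to $0$, so $r(\theta)\to2$. Deleting the neuron indexed by $-$ gives a network in $\Theta_{n+1}$ that computes $\sigma(g)$, with $r(\theta)\to1$.\qed

\subsection{Proof of Lemma~\ref{lem:lower}}\label{app:lower}
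Every orthogonal projection $P$ of rank $k$ satisfies
\[
\norm{A}_F^2=k+\norm{A-P}_F^2-2\tr(PB).
\]
Since $2\norm{W}_F\norm{b}\le\norm{W}_F^2+\norm{b}^2$, it suffices to find $P$ with
\begin{align}
\tr(PB)\le\norm{W}_F\norm{b}/\kappa.\label{eq:trace}
\end{align}
Let $(z_1,\phi_1,s_1)$ and $(z_2,\phi_2,s_2)$ be the quantities in Eq.~\eqref{eq:lcp} at $x$ and $x'$.

\emph{Case $k=1$.} The vector $\Delta:=z_1-z_2$ satisfies $\norm{\Delta}\norm{b}\ge\kappa\norm{x-x'}>0$. Let $P$ project onto its span. We have $\inn{s_1-s_2}{\Delta}=-\inn{s_1}{z_2}-\inn{s_2}{z_1}\le0$, and therefore
\[
\tr(PB)=\frac{\inn{\Delta B}{\Delta}}{\norm{\Delta}^2}
\le\frac{\norm{\phi_1-\phi_2}}{\norm{\Delta}}
\le\frac{\norm{W}\norm{x-x'}}{\norm{\Delta}}
\le\frac{\norm{W}\norm{b}}{\kappa}.
\]

\emph{Case $k=2$.} The vectors $z_1,z_2$ are nonnegative and give outputs of opposite signs, so they are linearly independent. Let $P$ project onto their span. Put $e_i:=z_i/\norm{z_i}$ and $\rho:=\inn{e_1}{e_2}\in[0,1)$. The basis of this span dual to $z_1,z_2$ is
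\[
p_1=\frac{e_1-\rho e_2}{(1-\rho^2)\norm{z_1}},\qquad
p_2=\frac{e_2-\rho e_1}{(1-\rho^2)\norm{z_2}},
\]
and $P=p_1^Tz_1+p_2^Tz_2$. Eq.~\eqref{eq:lcp} and $\rho\ge0$ give $\inn{s_i}{p_i}\le0$. The inputs are unit vectors, so the $j$-th entry of $\phi_i$ lies in $[0,\norm{w_j}]$. Hence
\begin{align}
\tr(PB)=\sum_{i=1}^2\inn{\phi_i+s_i}{p_i}
\le\sum_{i=1}^2\inn{\phi_i}{\sigma(p_i)}
\le\norm{W}_F\norm{\sigma(p_1)+\sigma(p_2)}.\label{eq:step1}
\end{align}

We next bound the overlap of $\sigma(p_1)$ and $\sigma(p_2)$. For numbers $a,a'\ge0$,
\[
\sigma(a-\rho a')\,\sigma(a'-\rho a)\le(1-\rho)^2aa'.
\]
Indeed, when both factors are positive their product is $(1-\rho)^2aa'-\rho(a-a')^2$. Summing over the coordinates of $e_1$ and $e_2$ yields
\[
\inn{\sigma(e_1-\rho e_2)}{\sigma(e_2-\rho e_1)}\le\rho(1-\rho)^2\le\rho(1-\rho^2)=-\inn{e_1-\rho e_2}{e_2-\rho e_1}.
\]
It follows that $0\le\inn{\sigma(p_1)}{\sigma(p_2)}\le-\inn{p_1}{p_2}$, and so
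\begin{align}
\norm{\sigma(p_1)+\sigma(p_2)}\le\norm{p_1-p_2}.\label{eq:step2}
\end{align}
Finally, $b^TP=f_\theta(x)p_1+f_\theta(x')p_2$. We expand its squared norm and use $\inn{p_1}{p_2}\le0$ and $f_\theta(x)f_\theta(x')\le-\kappa^2$. This gives $\norm{b}\ge\kappa\norm{p_1-p_2}$, which together with Eqs.~\eqref{eq:step1} and~\eqref{eq:step2} proves Eq.~\eqref{eq:trace}.\qed

\subsection{Proof of Theorem~\ref{thm:cost}}\label{app:cost}
If $f_\theta=f$, then Eq.~\eqref{eq:lip} gives
\[
r(\theta)\ge2\norm{W}\norm{b}+\norm{A}^2\ge2\Lip(f)(1-\norm{A})+\norm{A}^2\ge\psi(\Lip(f)).
\]
The rest of (i) and (ii) follows from Lemma~\ref{lem:upper} and from Lemma~\ref{lem:lower} with $\kappa=1$.

For the lower bound in (iii), let $A\ge0$. By Eq.~\eqref{eq:linear}, $f_\theta(x)=\sigma(xW)c$ with $c:=B^{-1}b$. Put $c_\pm:=\sigma(\pm c)$, $S:=\{j:c_j>0\}$ and $a:=\norm{A_{SS}}<1$. Then
\[
c_+^Tb=\norm{c_+}^2-c_+^TAc_++c_+^TAc_-\ge(1-a)\norm{c_+}^2,
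\]
so $\norm{b_S}\ge(1-a)\norm{c_+}$. If $W_S$ denotes the columns of $W$ indexed by $S$, then $\pi_+\le\norm{W_S}_F\norm{c_+}$. Therefore
\[
\norm{W_S}_F^2+\norm{b_S}^2+\norm{A_{SS}}_F^2\ge2\pi_+(1-a)+a^2\ge\psi(\pi_+).
\]
The same argument for $-b$ gives $\psi(\pi_-)$ on a disjoint set of parameters, and we add the two bounds.

For the upper bound, consider a sum $\sum_jc_j\sigma(x\bar w_j)$ with $c_j>0$ and $\norm{\bar w_j}=1$. Let $\pi:=\sum_jc_j$, and let $u$ be the unit column vector with $u_j=\sqrt{c_j/\pi}$. For $0\le a<1$ set
\[
A=auu^T,\qquad b=\sqrt{\pi(1-a)}\,u,\qquad w_j=\sqrt{\pi(1-a)}\,u_j\bar w_j.
\]
By Eq.~\eqref{eq:linear}, this network computes the given sum, at cost $2\pi(1-a)+a^2$. We use one such diagonal block for each sign, negate $b$ in the second block, and take the infimum over $a$ in each.\qed

\subsection{Proof of Theorem~\ref{thm:decay}}\label{app:decay}
Applying Lemma~\ref{lem:upper} to a two-layer interpolant with $N$ neurons gives $\inf J\le k\lambda/2$. If $\hat y\in U_k$, then $J\ge\dist(y,U_k)^2/2$, a constant larger than $k\lambda/2$. If $\hat y\notin U_k$, then $b\ne0$ and Lemma~\ref{lem:lower} applies with some $\kappa>1$. In that case $r(\theta)>k$, and
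\[
J(\theta)-\frac{k\lambda}{2}=L(\theta)+\frac\lambda2\big(r(\theta)-k\big)>0.
\]
This proves (i). It also shows that $L\to0$ and $r\to k$ along every minimizing sequence. Since $y\notin U_k$ and $\hat y\to y$, Lemma~\ref{lem:lower} eventually applies with one fixed $\kappa>1$. Eq.~\eqref{eq:lower} then gives (ii).\qed

\subsection{Proofs of Theorems~\ref{thm:basin} and~\ref{thm:flow}}\label{app:flow}
On $\Theta_m$ the objective is locally Lipschitz \cite[Lemma~4.3]{gao}. It is semialgebraic because $Z$ is the unique solution of a semialgebraic equation. The objective defined through Eq.~\eqref{eq:linear} has both properties too. We use three standard facts about such functions.
\begin{enumerate}[label=(\alph*)]
\item The inclusion $\dot\theta\in-\partial J(\theta)$ has local solutions, also when it is constrained to a closed convex set by subtracting the normal cone \cite[Chapters~2 and~5]{aubin}.
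\item Along an absolutely continuous curve, for almost every $t$, we have $\frac{d}{dt}J=\inn{g}{\dot\theta}$ for all $g\in\partial J(\theta(t))$ \cite[Theorem~5.8]{davis}.
\item The function $J$ takes finitely many values on $\{\theta:0\in\partial J(\theta)\}$ \cite{bolte}.
\end{enumerate}
Normal vectors are orthogonal to the velocity of a curve in the constraint set, wherever that velocity exists. By (b), both kinds of flow thus satisfy $\frac{d}{dt}J=-\norm{\dot\theta}^2$ almost everywhere. We call $\theta$ \emph{stationary} if the right-hand side of the relevant inclusion contains $0$.

\begin{lemma}\label{lem:escape}
Let $\lambda>0$ and $0<a<1$. Suppose that a flow enters $\{J\le c\}$, and that $K:=\{J\le c,\ \norm{A}\le a\}$ contains no stationary point. Then $\liminf_{t\to T}\norm{A(t)}\ge a$.
\end{lemma}
\begin{proof}
The set $K$ is compact, and the right-hand side of the inclusion has closed graph. Hence $\norm{\dot\theta}\ge\nu$ in $K$, for some $\nu>0$. Since $\frac{d}{dt}J=-\norm{\dot\theta}^2$, the flow spends time at most $c/\nu^2$ in $K$ and has length at most $c/\nu$ there.

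Fix $a'<a$. After the flow enters $\{J\le c\}$, each passage from $\norm{A}\le a'$ to $\norm{A}>a$ uses length at least $a-a'$ in $K$. There are thus finitely many passages. If $\norm{A(t)}\le a'$ at times arbitrarily close to $T$, the flow must eventually remain in $K$. Then $T<\infty$ and $\theta(t)$ converges to a point of $K$. By (a) the flow can be extended, contradicting maximality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basin}]
Every stationary value exceeds $\inf J$, because the infimum is not attained. By (c), there is $\delta>0$ such that $\{J<\inf J+\delta\}$ contains no stationary point. Apply Lemma~\ref{lem:escape} for every $a<1$, with $c$ the value of $J$ at a time when the flow is in this set.
\end{proof}

\begin{lemma}\label{lem:stationary}
Let $\lambda>0$. Every stationary point of the gradient flow satisfies $(1-\norm{A})\Lip(f_\theta)\le N/4$. Every stationary point of the nonnegative flow satisfies $\Lip(f_\theta)<2$.
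\end{lemma}
\begin{proof}
Recall that $\partial L(\theta)$ is the convex hull of the limits of gradients at nearby points. A linear identity for gradients, with coefficients continuous in $\theta$, therefore holds for all subgradients.

For the gradient flow, stationarity means $-\lambda\theta\in\partial L(\theta)$. By Eq.~\eqref{eq:lcp}, the function $f_\theta$ is unchanged along the curves $(\tau W,A,b/\tau)$ and $(W,I-\tau B,\tau b)$ for $\tau$ near $1$. Hence $\theta$ is orthogonal to $(W,0,-b)$ and to $(0,A-I,b)$, which means
\[
\norm{W}_F^2=\norm{b}^2=\tr A-\norm{A}_F^2.
\]
Next let $H\in\reals^{m\times m}$ satisfy $ZH=0$. At a nearby parameter $\theta'$ with equilibria $Z'$, changing $A'$ to $A'+\tau H$ moves $Z'$ by at most $|\tau|\norm{Z'H}_F/(1-\norm{A'+\tau H})$. As $\theta'\to\theta$ we have $Z'H\to0$, so every subgradient at $\theta$ is orthogonal to $(0,H,0)$. The columns of $A$ therefore lie in the range of $Z^T$, and $A$ has at most $N$ nonzero singular values $a_i$. This gives
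\[
\norm{W}\norm{b}\le\tr A-\norm{A}_F^2\le\sum_i(a_i-a_i^2)\le N/4,
\]
and the first claim follows from Eq.~\eqref{eq:lip}.

For the nonnegative flow, write $\Phi:=\sigma(XW)$, $c:=B^{-1}b$, $b_\pm:=\sigma(\pm b)$ and $c_\pm:=\sigma(\pm c)$. The derivatives of $L$ in $b$ and $A$ are $Z^T(\hat y-y)$ and $Z^T(\hat y-y)c^T$. Stationarity in $b$ gives $Z^T(\hat y-y)=-\lambda b$. Stationarity in $A$ under the constraint then gives
\[
A=\sigma(bc^T)=b_+c_+^T+b_-c_-^T.
\]
Substituting into $c=b+Ac$ yields $c_\pm=(1+\norm{c_\pm}^2)b_\pm$, and hence $Bc_\pm=b_\pm$. Since $\Phi=ZB$, stationarity under rescaling of $w_j$ gives
\[
\lambda\norm{w_j}^2=-c_j\big(\Phi^T(\hat y-y)\big)_j=\lambda c_j(B^Tb)_j.
\]
Summing over the indices with $\pm c_j>0$, we get $\sum_j\norm{w_j}^2=\pm(Bc_\pm)^Tb=\norm{b_\pm}^2$. By the Cauchy--Schwarz inequality, the representation $f_\theta(x)=\sigma(xW)c$ satisfies
\[
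\pi_\pm\le\norm{b_\pm}\norm{c_\pm}=\frac{\norm{c_\pm}^2}{1+\norm{c_\pm}^2}<1.
\]
Thus $\Lip(f_\theta)\le\pi_++\pi_-<2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
We first show that the flow reaches a small value of $J$, using the last-layer argument of \cite{gao}. By Eq.~\eqref{eq:linear}, $Z$ has rank $N$ at $(W_0,A(0))$. It is continuous in $(W,A)$ and positively homogeneous in $W$. So there are $\alpha,\varrho>0$ with the following property for all $\beta\ge1$. The closed ball $\mathcal B$ of radius $\varrho$ around $\theta(0)$ lies in $\Theta_m$, and on $\mathcal B$ we have $\norm{Z^Tu}\ge\alpha\beta\norm{u}$ for all $u\in\reals^N$.

Fix $\beta>\max\{1,4\norm{y}/(\alpha\varrho)\}$ and $\varepsilon>0$. For all sufficiently small $\lambda\ge0$, we have $J(\theta(0))\le\norm{y}^2$, and on $\mathcal B\cap\{J\ge\varepsilon\}$ we have $L\ge J/2$ and $\lambda\norm{b}\le\alpha\beta\sqrt\varepsilon/2$. On this set both kinds of flow satisfy
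\[
\norm{\dot\theta}\ge\norm{Z^T(\hat y-y)+\lambda b}\ge\frac{\alpha\beta}{2}\sqrt J,
\qquad\text{so}\qquad
-\frac{d}{dt}\sqrt J\ge\frac{\alpha\beta}{4}\norm{\dot\theta}.
\]
Until it leaves this set, the flow has length at most $4\norm{y}/(\alpha\beta)<\varrho$, and $J$ decreases at rate at least $\alpha^2\beta^2\varepsilon/4$. It therefore enters $\{J\le\varepsilon\}$ in finite time without leaving $\mathcal B$. When $\lambda=0$ this holds for every $\varepsilon$, which proves (i).

For (ii), choose $\varepsilon$ so that $J\le\varepsilon$ implies $\Lambda(\hat y)\ge\Lambda(y)/2$. Note that $\Lip(f_\theta)\ge\Lambda(\hat y)$. By Lemma~\ref{lem:stationary}, all stationary points in $\{J\le\varepsilon\}$ have $\norm{A}\ge1-N/(2\Lambda(y))$. Lemma~\ref{lem:escape} applies to every positive $a$ below this value, and (ii) follows.

For (iii), choose $\varepsilon$ so that $J\le\varepsilon$ also implies $\Lambda(\hat y)>2$. By Lemma~\ref{lem:stationary}, the nonnegative flow has no stationary point in $\{J\le\varepsilon\}$. Lemma~\ref{lem:escape} then applies to every $a<1$.
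\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}\label{app:noise}
Almost surely no two inputs are parallel, because their law is atomless. Also $\norm{f_*}_{L^2}>0$, because the labels are nonnegative and $v>0$.

Let $\mathcal F$ be the class of $1$-Lipschitz functions on $\reals^d$ that vanish at $0$. Its restriction to the unit sphere is totally bounded in the uniform norm. Applying the strong law of large numbers to finite nets shows that, almost surely, for all large $N$ and all $f\in\mathcal F$,
\begin{align}
\frac1N\sum_i(f(x_i)-y_i)^2&\ge\frac v2,\label{eq:lln1}\\
\frac1N\sum_i(y_i-f(x_i))f(x_i)&\le\inn{f_*-f}{f}_{L^2}+\frac{v}{16}\norm{f_*}_{L^2}.\label{eq:lln2}
\end{align}
By McShane's Lipschitz extension theorem, every vector in $U_1$ consists of the values of some $f\in\mathcal F$. Thus Eq.~\eqref{eq:lln1} gives $y\notin U_1$. By Lemma~\ref{lem:lower}, $r(\theta)\le1$ implies $f_\theta\in\mathcal F$, and hence $2L(\theta)\ge Nv/2$. Define
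\[
\lambda_*:=\min_{r(\theta)<1}\frac{2L(\theta)}{1-r(\theta)}\ge\frac{Nv}{2}.
\]
The minimum exists because the open unit ball lies in $\Theta_m$, and the ratio is continuous there and tends to infinity at its boundary.

\emph{Part (i).} Let $\lambda<\lambda_*$. Lemma~\ref{lem:upper} gives $\inf J\le\lambda/2$. We have $2J-\lambda=2L+\lambda(r-1)$, which is positive when $r>1$. When $r\le1$, it is at least
\[
(1-\lambda/\lambda_*)\,2L\ge(1-\lambda/\lambda_*)Nv/2>0.
\]
So the infimum equals $\lambda/2$ and is not attained, and minimizing sequences satisfy $L\to0$ and $r\to1$. Since $y\notin U_1$, Eq.~\eqref{eq:lower} gives the remaining conclusions of Theorem~\ref{thm:decay}, as in Appendix~\ref{app:decay}.

Choose $x'$ in the support of the input law, parallel to no $x_i$. There are two-layer networks $g$ and $h$ on the same $N+1$ neurons with $g(x_i)=y_i$, $h(x_i)=0$ and $h(x')=1$. For each integer $n\ge1$, Lemma~\ref{lem:upper} gives $\theta_n\in\Theta_m$ with
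\[
f_{\theta_n}=\sigma(g+nh),\qquad r(\theta_n)\le1+1/n.
\]
These networks interpolate the data, so they form a minimizing sequence. Since $h>1/2$ on a set of positive probability, $\norm{f_{\theta_n}}_{L^2}\to\infty$.

\emph{Part (ii).} Let $\lambda\ge\lambda_*$. The set $\{2J\le\lambda\}$ contains the point attaining $\lambda_*$. On this set $r\le1$, so $2L\ge Nv/2$ and $1-r\ge Nv/(2\lambda)$. It is therefore a nonempty compact subset of the open unit ball. Minimizers of $J$ exist and lie in it, which proves the bound on the training error.

Let $\theta$ be a minimizer and put $f:=f_\theta\in\mathcal F$. The predictions are positively homogeneous in $b$ and in $W$. Differentiating $J$ along each of these two rescalings gives
\[
\sum_i(y_i-f(x_i))f(x_i)=\lambda\norm{b}^2=\lambda\norm{W}_F^2.
\]
Moreover, $1-\norm{A}\ge1-\sqrt r\ge(1-r)/2\ge Nv/(4\lambda)$. By Eq.~\eqref{eq:lip} and $\norm{f}_{L^2}\le\Lip(f)$,
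\[
\frac1N\sum_i(y_i-f(x_i))f(x_i)=\frac\lambda N\norm{W}_F\norm{b}\ge\frac v4\norm{f}_{L^2}.
\]
If $\norm{f}_{L^2}\le\norm{f_*}_{L^2}/2$, then $\norm{f-f_*}_{L^2}\ge\norm{f_*}_{L^2}/2$. Otherwise, Eq.~\eqref{eq:lln2} and the Cauchy--Schwarz inequality give
\[
\norm{f_*-f}_{L^2}\norm{f}_{L^2}\ge\frac v4\norm{f}_{L^2}-\frac{v}{16}\norm{f_*}_{L^2}\ge\frac v8\norm{f}_{L^2},
\]
so $\norm{f-f_*}_{L^2}\ge v/8$.\qed

\end{document}
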